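\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}

\title{Lower bounds on the length of input-output equations in\\
generalized Hodgkin-Huxley models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input-output equations are a standard tool in the identifiability analysis of Hodgkin-Huxley (HH) models, but the known equations grow rapidly with the number $n$ of gates. We prove lower bounds on their number of terms that hold at every order and degree, under voltage clamp and for almost all time constants. The coefficients are constant in time and may depend on the parameters in any way. Every polynomial relation among samples of the current on a fixed grid has at least $2(3/2)^n$ terms, whatever the gating exponents, and $2^n+1$ terms suffice when all exponents are $1$. A set of monomials in the derivatives of the current, or of its logarithm, that supports an equation for every choice of exponents has at least $2^n$ elements. In the logarithmic case, $n^{(1+o(1))n}$ suffice. If the exponents are known integers bounded by a constant, every differential equation for the current has $2^{\Omega(n/\log n)}$ terms, and $2^{\Omega(n)}$ terms if its order is $O(n)$ or its degree is bounded, while $2^{O(n)}$ suffice. The bounds $2^n$ and $2^{\Omega(n/\log n)}$ remain valid when derivatives are replaced by integrals or other linearly independent linear measurements.
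\end{abstract}

\section{Introduction}

Hodgkin and Huxley described each ionic conductance of the squid axon as a product of independent gating variables \cite{HH}, and this description is still the usual starting point for models of excitable cells. Its parameters are commonly estimated from voltage clamp recordings, which raises the question of which parameters such recordings determine \cite{Csercsik,WE}. The differential algebra approach answers this by eliminating the unobserved gates. The result is an input-output equation: a polynomial relation in the measured current and its derivatives, whose coefficients carry the information about the parameters.

Walch and Eisenberg \cite{WE} applied this approach to HH currents with an arbitrary number $n$ of gates. They used input-output equations to study the identifiability of the time constants, to estimate the time constants from the null space of a matrix of monomials, and to show that the exponents are identifiable when $n=2$. Their equation for the time constants comes from a linear system of size $2^n-1$ when all exponents are $1$, and they report that the elimination for the exponents becomes intractable as $n$ grows. One might hope that better equations exist. Raising the order can lower the degree dramatically \cite{KP}, and derivatives can be traded for samples or integrals.

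Here we show how little such changes can achieve. For almost all time constants, equations in samples need exponentially many terms, as do differential equations that accommodate unknown exponents. For known, bounded integer exponents, we prove that differential equations need $2^{\Omega(n/\log n)}$ terms. We also give upper bounds that come within a factor $O(\log n)$ in the exponent, and within a constant factor for samples with bounded integer exponents. For comparison, a \emph{sum} of $n$ gating variables satisfies a differential equation with $n+1$ terms.

\section{Methods}

\subsection{Generalized Hodgkin-Huxley models}

The model of \cite{WE} is
\[
I(t)=g\,(V-E)\prod_{i=1}^n m_i^{p_i},\qquad
\dot m_i=\frac{m_{i,\infty}-m_i}{\tau_i},
\]
with the voltage $V$ held constant. Put $\lambda_i=1/\tau_i$ and $a_i=m_i(0)/m_{i,\infty}-1$. We treat the steady-state current as known and nonzero, and divide by it. This gives
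\begin{equation}\label{eq:model}
I(t)=\prod_{i=1}^n\bigl(1+a_ie^{-\lambda_it}\bigr)^{p_i}.
\end{equation}
The rates $\lambda_i$ and exponents $p_i$ are positive real numbers, and $a$ encodes the initial conditions. We let $a$ range over $(-1,\infty)^n$. The physically possible values contain an open set, so the analytic identities below hold for them exactly when they hold on this larger domain.

Most work on the size of input-output equations concerns upper bounds. Mukhina and Pogudin \cite{MP} bound the Newton polytope of the equation of minimal order, and show that their bound is attained by generic dense systems in many cases. Jeronimo and Lanciano \cite{JL} extend such bounds to systems with inputs. Kauers and Pag\`es \cite{KP} bound the degree for sums and products of solutions of algebraic differential equations, and their counts suggest that the number of monomials falls significantly when the order is raised. These results leave open whether a short equation exists at some higher order.

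The lower bounds closest to ours are those of Draisma, Kahle and Wiersig \cite{DKW}. They show that a nonzero polynomial vanishing on all matrices of rank $r$ has at least $(r+1)!$ terms, and that one vanishing on a very general linear space of dimension $r$ has at least $r+1$ terms. Our problem resembles the second, because the variety moves with the parameters and the coefficients may move with it. We know of no earlier superpolynomial lower bound, valid at all orders, for the model \eqref{eq:model}.

\subsection{Input-output equations and their supports}

We treat derivatives, samples and integrals together. A \emph{reading} is a linear functional
\[
F\longmapsto\sum_{k=0}^{r}\int_0^{t_{\max}}F^{(k)}\,d\rho_k ,
\]
where the $\rho_k$ are finite signed measures. A reading that vanishes on all exponentials $e^{-\mu t}$ vanishes on polynomials, by differentiation in $\mu$, and hence is zero. A \emph{feature} is a rational function of finitely many readings. Features do not depend on the parameters.

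\begin{definition}
A list of features $\xi=(\xi_1,\dots,\xi_R)$ is \emph{regular} at a positive smooth function $B$ if the numerators and denominators of the $\xi_k$ are nonzero at $B$ and the differentials $d\xi_k|_B$ are linearly independent. It is \emph{admissible} if, for every $p>0$ and almost every $\lambda>0$, it is regular at the one-gate trace $(1+ae^{-\lambda t})^p$ for some $a>-1$.
\end{definition}

Any list of linearly independent readings is admissible. Indeed, a nonzero reading $\varphi$ takes the value $\varphi(1)+pa\,\varphi(e^{-\lambda t})+O(a^2)$ on a one-gate trace, and $\varphi(e^{-\lambda t})$ is a nonzero entire function of $\lambda$. This covers derivatives $I^{(k)}(0)$, samples $I(t_k)$, and independent finite differences or weighted integrals. The list $f(0),f'(0),\dots,f^{(R-1)}(0)$ with $f=I'/I$, used in \cite{WE} for the exponents, is also admissible. In this case $f^{(k)}(0)=pa(-\lambda)^{k+1}+O(a^2)$, and the differentials are $G\mapsto(G/B)^{(k+1)}(0)$.

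Throughout, $\xi$ is admissible and $S\subset\Z^R$ is a finite set with $M$ elements. We write
\[
X(F)=\bigl(\xi(F)^\alpha\bigr)_{\alpha\in S}\in\C^S
\]
for the vector of monomials evaluated at $F$.

\begin{definition}
The set $S$ \emph{carries an equation} at $(\lambda,p)$ if there is a nonzero $c\in\C^S$ such that $\sum_{\alpha}c_\alpha\xi(I)^\alpha=0$ on the trace \eqref{eq:model}, for all $a$ at which the features are defined and nonzero. It is an \emph{ansatz for $p$} if it carries an equation for almost every $\lambda\in(0,\infty)^n$.
\end{definition}

The vector $c$ may depend on $(\lambda,p)$ arbitrarily. Since the model is autonomous, an equation that holds at time $0$ for all initial conditions holds at all later times. As an example, one gate satisfies
\[
f'+\frac1p f^2+\lambda f=0,
\]
so the three monomials $f',f^2,f$ form an ansatz for every $p$. A single monomial is never an ansatz.

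The next lemma lets us test an ansatz at specially chosen rates, including rates at which a given formula for $c$ would vanish. The same closedness principle is used in \cite[Proposition 2.1]{DKW}.

\begin{lemma}\label{lem:closed}
\textup{(a)} If $S$ is not an ansatz for $p$, then it carries an equation only for a null set of $\lambda$. If $S$ is an ansatz for a set of $p$ of positive measure, then it is an ansatz for every $p$.

\textup{(b)} Suppose that $S$ is an ansatz for each of finitely many vectors $p$ with the same last entry. Then there is a one-gate trace $B$, at which $\xi$ is regular, with the following property. Expand
\begin{equation}\label{eq:taylor}
X\Bigl(B\prod_{i=1}^{n-1}(1+a_ie^{-\lambda_it})^{p_i}\Bigr)
=\sum_\beta T_\beta(\lambda,p)\,a^\beta
\end{equation}
near $a=0$. For each of the given $p$ and for every $\lambda\in\C^{n-1}$, the vectors $T_\beta(\lambda,p)$ do not span $\C^S$.
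\end{lemma}

\begin{proof}
Choose a product $Q$ of positive powers of all numerators and denominators of the features, such that every $Q\xi^\alpha$ is a polynomial in readings. On the traces \eqref{eq:model}, these polynomials are real analytic in $(\lambda,p,a)$. By admissibility, for every $p$ and almost every $\lambda$, the function $Q$ is not identically zero in $a$. For such parameters, $S$ carries an equation exactly when the functions $Q\xi^\alpha$ of $a$ are linearly dependent. This means that all $M\times M$ minors of their matrix of Taylor coefficients vanish. The minors are real analytic in $(\lambda,p)$, which gives (a).

For (b), Fubini's theorem provides $\lambda_n$ and $a_n$ such that $\xi$ is regular at $B=(1+a_ne^{-\lambda_nt})^{p_n}$ and, for each given $p$, the set $S$ carries an equation for almost all positive $\lambda_1,\dots,\lambda_{n-1}$. The $M\times M$ minors of $(T_\beta)$ vanish at these rates. They are entire in $\lambda$, so they vanish identically.
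\end{proof}

For a fixed countable family of lists, such as derivatives of all orders or samples on a fixed grid, there are only countably many sets $S$. By part (a), a lower bound on the size of an ansatz therefore applies to all equations at once, outside a single null set of rates.

\subsection{The graded algebra of a support}

To show that monomials are independent, we examine their derivatives at a point where no feature vanishes. This idea is familiar from polynomial identity testing \cite{ASS,FGS}. We use it in the following form.

Let $\mathcal P_j\subseteq\C^S$ consist of the restrictions to $S$ of polynomials in $\alpha$ of degree at most $j$, with $\mathcal P_{-1}=0$. Put $A_j=\mathcal P_j/\mathcal P_{j-1}$. Then $A=\bigoplus_jA_j$ is a commutative graded algebra of dimension $M$, generated by $A_1$. In particular $A_j=0$ for $j\ge M$.

If all features are defined and nonzero at $F$, let $u_F(G)\in A_1$ be the class of the linear function
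\[
\alpha\longmapsto\sum_{k=1}^R\alpha_k\,\frac{d\xi_k|_F(FG)}{\xi_k(F)}.
\]
Consider a family $F_\delta$, with readings analytic in $\delta=(\delta_1,\delta_2,\dots)$, such that $F_0=F$ and $\partial_{\delta_i}F_\delta|_{0}=FG_i$. We call $\prod_iu_F(G_i)^{\beta_i}\in A_{|\beta|}$ the \emph{symbol} of the derivative $\partial_\delta^\beta X(F_\delta)|_{0}$.

\begin{lemma}\label{lem:symbol}
Take any collection of such derivatives, possibly along different families through the same $F$. If their symbols span $A$, then the derivatives span $\C^S$.
\end{lemma}

\begin{proof}
Differentiate $\xi^\alpha=\exp\langle\alpha,\log\xi\rangle$. After coordinatewise division by $X(F)$, a derivative of order $j$ lies in $\mathcal P_j$, and its class in $A_j$ is its symbol. By induction on $j$, the span of the divided derivatives contains every $\mathcal P_j$.
\end{proof}

When $\xi$ is regular at $B$, define
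\[
\ell(\mu)=u_B(e^{-\mu t})\in A_1 .
\]
This is an entire function of $\mu$. Its values span $A_1$, since otherwise a nontrivial combination of the readings $G\mapsto d\xi_k|_B(BG)$ would vanish on all exponentials.

The next two lemmas hold for any finite-dimensional commutative graded algebra generated in degree one, including the zero algebra, and any entire $\ell$ whose values span $A_1$. \emph{Generic} means outside the zero set of a nonzero entire function. The spanning conditions below are expressed by nonvanishing of minors, so they hold generically as soon as they hold once. Finitely many generic conditions can always be met by positive real numbers.

The first lemma is a form of the Eakin--Sathaye theorem \cite{ES}; see Caviglia \cite{Caviglia} for versions in which the linear forms are not fully general. We include the short inductive proof.

\begin{lemma}\label{lem:ES}
If $\dim A_j<\binom{h+j}{j}$, then $A_j=\sum_{i=1}^h\ell(\theta_i)A_{j-1}$ for generic $\theta\in\C^h$.
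\end{lemma}

\begin{proof}
We use induction on $h+j$. If $h=0$ or $j=0$, the hypothesis says that $A_j=0$. Otherwise, for $v=\ell(\mu)$,
\[
\dim A_j=\dim(A/vA)_j+\dim(A/\operatorname{Ann}v)_{j-1}.
\]
If the first summand is less than $\binom{h-1+j}{j}$ for some $\mu$, take $\theta_h=\mu$ and apply induction to $A/vA$. If not, the second summand is less than $\binom{h+j-1}{j-1}$ for every $\mu$. Induction applied to $A/\operatorname{Ann}v$ then gives $vA_{j-1}\subseteq\sum_i\ell(\theta_i)A_{j-1}$ for generic $\theta$. Apply this to finitely many $v$ that span $A_1$.
\end{proof}

We also need a version in which each free parameter supplies an arithmetic progression of directions. Put
\[
U_N(\theta)=\operatorname{span}\{\ell(\theta),\ell(2\theta),\dots,\ell(N\theta)\}.
\]
The proof bounds the rank of the coefficient matrix of an unknown multiple of a given polynomial, a method used in \cite{FSTW}.

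\begin{lemma}\label{lem:blocks}
Let $j,N\ge1$. If $\dim A_j<(N+1)^j$, then for generic $\theta\in\C^j$,
\[
A_{j'}=\sum_{i=1}^jU_N(\theta_i)\,A_{j'-1}\qquad\text{for all }j'\ge j .
\]
\end{lemma}

\begin{proof}
It suffices to treat $j'=j$ and then multiply by $A_{j'-j}$. Suppose that the right side is a proper subspace of $A_j$ for every $\theta$. Cramer's rule gives an entire map $\theta\mapsto H_\theta\in A_j^*$, not identically zero, such that $H_\theta$ annihilates this subspace. The entire function
\[
\Phi(\theta,\mu)=H_\theta\bigl(\ell(\mu_1)\cdots\ell(\mu_j)\bigr)
=\sum_{\beta,\gamma}\Phi_{\beta,\gamma}\,\theta^\beta\mu^\gamma
\]
is nonzero, because the products span $A_j$. Expanding in a basis of $A_j$ shows that the matrix $(\Phi_{\beta,\gamma})$ has rank at most $\dim A_j$. Also, $\Phi$ vanishes on each hyperplane $\mu_i=k\theta_i$ with $1\le i\le j$ and $1\le k\le N$.

Let $w$ be the lexicographically least value of $\beta+\gamma$ with $\Phi_{\beta,\gamma}\ne0$, and let $\Gamma=\{\gamma:\Phi_{w-\gamma,\gamma}\ne0\}$. The submatrix $(\Phi_{w-\gamma,\gamma'})_{\gamma,\gamma'\in\Gamma}$ has nonzero diagonal, and its entry vanishes when $\gamma'$ precedes $\gamma$ lexicographically. Hence $|\Gamma|\le\dim A_j$.

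The hyperplanes are invariant under scaling each pair $(\theta_i,\mu_i)$ separately, so the part of $\Phi$ with $\beta+\gamma=w$ also vanishes on them. Setting all $\theta_i=1$ in this part gives a nonzero polynomial in $\mu$, with $|\Gamma|$ terms, that vanishes whenever some $\mu_i\in\{1,\dots,N\}$. Such a polynomial has at least $(N+1)^j$ terms. To see this, expand it in powers of $\mu_j$. At least $N+1$ powers occur, by Descartes' rule of signs. Each coefficient has the same vanishing property in the other variables, so induction applies. Thus $\dim A_j\ge(N+1)^j$, a contradiction.
\end{proof}

\section{Results and Discussion}

\subsection{Lower bounds on the number of terms}

\subsubsection{Sampled currents}

We begin with equations in the values of the current at finitely many times. The times need not be equally spaced, and the exponents are arbitrary.

\begin{theorem}\label{th:samples}
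Let $\xi=(I(t_1),\dots,I(t_R))$ with $0\le t_1<\dots<t_R$. For every $p\in(0,\infty)^n$, every ansatz for $p$ has at least $2(3/2)^n$ elements.
\end{theorem}

\begin{proof}
We use induction on $n$. With no gates the current is constant, and an equation needs two terms. Let $n\ge1$, and suppose that $S$ is an ansatz with $2\le M<2(3/2)^n$.

By induction, Lemma~\ref{lem:closed}(a) and Fubini's theorem, we can fix $\lambda_1,\dots,\lambda_{n-1}$ with two properties. First, $S$ carries an equation for almost every $\lambda_n$. Second, every equation of the first $n-1$ gates with monomials in $S$ has at least $2(3/2)^{n-1}$ terms. Let $\mathcal K\subseteq\C^S$ be the linear space of coefficient vectors of equations of the first $n-1$ gates, together with $0$. Then
\begin{equation}\label{eq:large}
\text{every nonzero vector in $\mathcal K$ has more than $2M/3$ nonzero entries.}
\end{equation}

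For the rest of the proof, write $\lambda$ and $p$ for $\lambda_n$ and $p_n$. Let $\lambda\to\infty$ along a sequence at which an equation $c=c(\lambda)\ne0$ exists. Fixing the amplitude $a>0$ of the last gate turns it into an equation of the other gates, so
\[
\Bigl(c_\alpha\prod_{l=1}^R(1+ae^{-\lambda t_l})^{p\alpha_l}\Bigr)_{\alpha\in S}\in\mathcal K .
\]
Define
\[
\sigma_k(\alpha)=\alpha_1+\dots+\alpha_k,\qquad
w_k(\alpha)=c_\alpha\exp\Bigl(p\lambda\sum_{l<k}\alpha_l(t_k-t_l)\Bigr),
\]
with $\sigma_0=0$. If $a=ye^{\lambda t_k}$ for a fixed $y>0$, the entry at $\alpha$ of the vector above is
\[
w_k(\alpha)\,y^{p\sigma_{k-1}(\alpha)}(1+y)^{p\alpha_k}\,(1+o(1)).
\]
Pass to a subsequence along which each $w_k/\|w_k\|$ converges. Call the limit $\bar w_k$ and its support $D_k$. Since $\mathcal K$ is closed,
\[
v_k(y)=\bigl(\bar w_k(\alpha)\,y^{p\sigma_{k-1}(\alpha)}(1+y)^{p\alpha_k}\bigr)_{\alpha\in S}\in\mathcal K
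\qquad\text{for all }y>0 .
\]
In particular $|D_k|>2M/3$.

We claim that $\sigma_{k-1}$ and $\alpha_k$ are constant on $D_k$. Rescale $v_k(y)$ and let $y\to0$. The limit is a vector of $\mathcal K$ whose support is the set of points of $D_k$ that minimize $\sigma_{k-1}$. Letting $y\to\infty$ gives, in the same way, the points that maximize $\sigma_k$. By \eqref{eq:large}, the intersection $J$ of these two sets has more than $M/3$ elements. The pair $(\sigma_{k-1},\alpha_k)$ is constant on $J$.

Suppose that some $\alpha\in D_k$ has a different pair. Its function of $y$ is then not proportional to the function common to $J$. Hence a combination of two vectors $v_k(y)$ and $v_k(y')$ vanishes on $J$ but not at $\alpha$. This contradicts \eqref{eq:large} and proves the claim.

Next, observe that
\[
w_{k+1}(\alpha)=w_k(\alpha)\exp\bigl(p\lambda\,\sigma_k(\alpha)(t_{k+1}-t_k)\bigr).
\]
The exponential factor is constant on $D_k$, so the ratios of the entries of $w_{k+1}$ on $D_k$ have finite nonzero limits. The sets $D_k$ and $D_{k+1}$ intersect, since each has more than $M/2$ elements. It follows that $D_k\subseteq D_{k+1}$.

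Every coordinate $\alpha_k$ is therefore constant on $D_1$. So $|D_1|=1\le2M/3$, a contradiction.
\end{proof}

\subsubsection{Unknown exponents}

The preceding proof uses the fact that a sample of a product is a product of samples. Derivatives do not have this property, and for them we use the algebra $A$. We first consider a set of monomials that must serve for every choice of exponents, as is the case when the exponents are to be determined from the equation.

\begin{theorem}\label{th:unknown}
Let $\xi$ be any admissible list of features. If $S$ is an ansatz for every $p\in\{1,\dots,4^n\}^n$, then $|S|\ge2^n$.
\end{theorem}

\begin{proof}
Suppose that $M<2^n$. Take $p_n=1$ and choose $B$ by Lemma~\ref{lem:closed}(b). The dimensions of the $A_j$ sum to $M$, and $\dim A_0=1$. So there is a $j\in\{1,\dots,n\}$ with $\dim A_j<\binom nj$. Put $h=n-j$, and divide the $n-1$ remaining gates into the first $h$ and the last $j-1$.

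Fix generic rates $\lambda_1,\dots,\lambda_{n-1}$. By Lemma~\ref{lem:ES}, the algebra $A$ is spanned by products of a monomial in $\ell(\lambda_1),\dots,\ell(\lambda_h)$ with at most $j-1$ further elements of $A_1$. By Lemma~\ref{lem:blocks} in degree one, $U_M(\lambda_i)=A_1$ for each $i>h$. Hence $A$ is spanned by the elements
\[
\pi_\beta=\prod_{i\le h}\ell(\lambda_i)^{\beta_i}\prod_{\substack{i>h\\ \beta_i>0}}\ell(\beta_i\lambda_i),
\qquad\beta\in\{0,\dots,M\}^{n-1}.
\]

We now obtain derivatives with these symbols as limits of the coefficients $T_\beta$ in \eqref{eq:taylor}. Let
\[
Y(\delta)=X\Bigl(B\exp\sum_{i=1}^{n-1}\sum_{k=1}^{M}\delta_{ik}e^{-k\lambda_it}\Bigr).
\]
Up to terms divisible by some $a_i^{M+1}$, the series \eqref{eq:taylor} results from the substitution
\[
\delta_{ik}=(-1)^{k-1}p_ia_i^k/k .
\]
A monomial $\prod_k\delta_{ik}^{e_k}$ contributes to $a_i^{\beta_i}$ when $\sum_kke_k=\beta_i$, and it carries the factor $p_i^{\sum_ke_k}$. Thus $T_\beta$ is a polynomial in $p$ of degree at most $\beta_i$ in $p_i$. When $\beta_i>0$, the highest possible power $p_i^{\beta_i}$ comes only from $\delta_{i1}^{\beta_i}$, and the lowest possible power $p_i$ comes only from $\delta_{i\beta_i}$.

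Divide $T_\beta$ by $\prod_{i\le h}p_i^{\beta_i}\prod_{i>h,\,\beta_i>0}p_i$. Let $p_i\to\infty$ for $i\le h$ and $p_i\to0$ for $i>h$. The limit is a nonzero scalar multiple of a derivative of $Y$ with symbol $\pi_\beta$. By Lemma~\ref{lem:symbol}, these limits span $\C^S$.

Some $M\times M$ minor formed from these $T_\beta$ is therefore a nonzero polynomial in $p_1,\dots,p_{n-1}$. Its degree in each variable is at most $M^2<4^n$, so it cannot vanish on all of $\{1,\dots,4^n\}^{n-1}$. This contradicts Lemma~\ref{lem:closed}(b).
\end{proof}

\subsubsection{Known exponents}

In practice the exponents are small integers and are often fixed in advance, so the limits in the last proof are unavailable. We use resonant rates instead. Euler's identity
\begin{equation}\label{eq:euler}
(1-x)(1+x)(1+x^2)\cdots(1+x^{2^{e-1}})=1-x^{2^e}
\end{equation}
shows that $e+1$ gates with a common exponent can produce the same trace from $2^e$ different complex initial conditions. An input-output equation must vanish along all the resulting branches through that trace.

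\begin{theorem}\label{th:known}
Let $\xi$ be any admissible list of $R$ features, and suppose that $\nu$ of the exponents $p_1,\dots,p_n$ are equal. Let $S$ be an ansatz for $p$, and put $L=\log_2|S|$. Let $d$ be the largest total degree of a monomial in $S$, with $d=\infty$ if negative powers occur. Then
\begin{equation}\label{eq:known}
\nu\le4L\,(3+\log_2\kappa),\qquad\text{where }\kappa=\min\{L,\ d,\ 1+R/L\}.
\end{equation}
In particular,
\[
|S|\ge2^{\nu/(4\log_2\nu+12)},
\]
and $|S|\ge2^{\Omega(\nu)}$ if $d=O(1)$ or $R=O(\nu)$.
\end{theorem}

\begin{proof}
We have $L\ge1$. Number the gates so that the last is one of the $\nu$ gates with a common exponent $p_*$, and choose $B$ by Lemma~\ref{lem:closed}(b). Suppose that \eqref{eq:known} fails. We arrange some of the other $\nu-1$ such gates into blocks, and set the amplitudes of all unused gates to zero.

A \emph{block} of length $N=2^e$ and base rate $\theta$ consists of $e+1$ gates with rates
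\[
\theta,\ \theta,\ 2\theta,\ 4\theta,\ \dots,\ 2^{e-1}\theta .
\]
A block of length $1$ is a single gate of rate $\theta$. To each block $b$ we attach the elements $\ell(k\theta_b)$, $1\le k\le N_b$. Call a product of attached elements \emph{allowed} if each block of length greater than $1$ contributes at most one factor. The empty product is allowed.

\medskip\noindent
\emph{Step 1: blocks whose allowed products span $A$.}
Let $h=2^q$ be the least power of two greater than $L$, so that $h\le2L$. All base rates will be generic and positive. Begin with $h$ single gates. Since $2^h>M$, Lemma~\ref{lem:blocks} gives
\begin{equation}\label{eq:peel}
A_j=\sum_bU_{N_b}(\theta_b)\,A_{j-1}
\end{equation}
for every $j\ge h$, where $b$ runs over these single gates.

Suppose first that $\kappa=\min\{L,d\}$. For each $i\ge0$ with $2^i\le\kappa$, add a group of $2^{i+1}$ blocks of length $2^{\lceil L/2^i\rceil}$. For this length $N$ we have $(N+1)^{2^i}>M$. By Lemma~\ref{lem:blocks}, equation \eqref{eq:peel} holds for every $j\ge2^i$ when $b$ runs over \emph{any} $2^i$ blocks of group $i$.

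If $d$ is finite, then $A_j=0$ for $j>d$. This is because polynomials of degree at most $d$ interpolate arbitrary data on $\{\alpha\in\Z_{\ge0}^R:|\alpha|\le d\}$. Thus every $j$ with $1\le j<h$ and $A_j\neq0$ lies in $[2^i,2^{i+1})$ for one of our groups.

Starting from any nonzero $A_j$, apply \eqref{eq:peel} repeatedly to each summand until degree zero is reached. At degrees at least $h$, use the single gates. At a degree in $[2^i,2^{i+1})$, fewer than $2^i$ blocks of group $i$ have been used in the current summand, so we can choose $2^i$ unused ones. This expresses $A_j$ as the span of allowed products.

Group $i$ has at most $2^{i+1}(L/2^i+2)=2L+2^{i+2}$ gates. There are at most $1+\log_2\kappa$ groups, each with $i<q$. So the total number of gates is at most
\[
2L(1+\log_2\kappa)+4h+h\le12L+2L\log_2\kappa .
\]

Suppose instead that $\kappa=1+R/L$. Add to the single gates $2h$ blocks of length $N=2^{\lceil\log_2\kappa\rceil}$. Lemma~\ref{lem:blocks} in degree one shows that a generic $U_N(\theta)$ maps onto any given quotient of $A_1$ of dimension at most $N$. Successive generic blocks therefore increase the dimension of their joint span by $N$ until it is all of $A_1$. Since $hN>R\ge\dim A_1$, any $h$ of the new blocks span $A_1$. We can then repeat the procedure above, choosing $h$ unused blocks at each degree below $h$. The number of gates is at most
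\[
h+2h(\log_2\kappa+2)\le10L+4L\log_2\kappa .
\]
In both cases the number of gates is an integer less than $\nu$, so enough gates are available.

\medskip\noindent
\emph{Step 2: the branches through one trace.}
At the chosen rates, Lemma~\ref{lem:closed}(b) gives a nonzero $c\in\C^S$ that annihilates \eqref{eq:taylor} for all sufficiently small complex amplitudes.

Consider a block of length $N=2^e$, and write $z=e^{-\theta t}$. Let $\varepsilon>0$ be small and let $\omega^N=1$. Give the first gate the amplitude $\delta-\omega\varepsilon$, and give the others the amplitudes $(\omega\varepsilon)^{2^k}$ for $0\le k<e$. By \eqref{eq:euler}, the block contributes the factor
\[
(1-\varepsilon^Nz^N)^{p_*}\Bigl(1+\frac{\delta z}{1-\omega\varepsilon z}\Bigr)^{p_*}.
\]
All factors are close to $1$, so principal branches of the powers may be used.

A choice of one root $\omega_b$ for each block thus gives a family with one parameter $\delta_b$ per block, and $c$ annihilates $X$ along it. All these families pass, at $\delta=0$, through the same function
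\[
F_\varepsilon=B\prod_b\bigl(1-\varepsilon^{N_b}z_b^{N_b}\bigr)^{p_*}.
\]
The symbol of the first derivative in $\delta_b$ is
\begin{equation}\label{eq:fourier}
p_*\,u_{F_\varepsilon}\Bigl(\frac{z_b}{1-\omega_b\varepsilon z_b}\Bigr)
=p_*\sum_{k=1}^{N_b}(\omega_b\varepsilon)^{k-1}\,\ell_{b,k}(\varepsilon),
\qquad
\ell_{b,k}(\varepsilon)=u_{F_\varepsilon}\Bigl(\frac{z_b^k}{1-\varepsilon^{N_b}z_b^{N_b}}\Bigr).
\end{equation}

As $\varepsilon\to0$, we have $\ell_{b,k}(\varepsilon)\to\ell(k\theta_b)$. Spanning is an open condition, so by Step 1 the allowed products of the $\ell_{b,k}(\varepsilon)$ span $A$ for all small $\varepsilon>0$. Fix such an $\varepsilon$.

By Fourier inversion in $\omega_b$, each $\ell_{b,k}(\varepsilon)$ is a linear combination of the symbols \eqref{eq:fourier}. Expand an allowed product in this way. Each resulting term involves at most one root $\omega_b$ from each block: a longer block contributes at most one factor, and a single gate has only the root $1$. Each term is therefore a multiple of the symbol of a derivative along one of our families. By Lemma~\ref{lem:symbol}, these derivatives span $\C^S$. They are all annihilated by $c\ne0$, which is a contradiction. This proves \eqref{eq:known}.

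\medskip\noindent
\emph{Step 3: consequences.}
If $L\le\nu$, then $\kappa\le\nu$, and so $L\ge\nu/(4\log_2\nu+12)$. If $L>\nu$, this inequality is immediate. The bound $\kappa\le d$ gives $L\ge\nu/(4\log_2d+12)$. Finally, if $R\le C\nu$, then $y=\nu/L$ satisfies $y\le12+4\log_2(1+Cy)$, so $y$ is bounded in terms of $C$.
\end{proof}

If the exponents lie in $\{1,\dots,P\}$, we may take $\nu\ge n/P$. For fixed $P$, the bounds become $2^{\Omega(n/\log n)}$ in general, and $2^{\Omega(n)}$ for differential equations of order $O(n)$ or of bounded degree.

\subsection{Consideration of upper bounds}

Dimension counts show that the lower bounds cannot be improved by much. Part (a) below records the classical linear relations for sums of exponentials, which underlie Prony's method. Part (b) is a count of the kind used in \cite{KP}.

\begin{proposition}\label{pr:upper}
\textup{(a)} Let the exponents be integers, and put $D=\prod_i(p_i+1)$. There is an ansatz with $D$ elements in the derivatives of $I$, and one with $D+1$ elements in samples of $I$.

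\textup{(b)} There is a set of $n^{(1+o(1))n}$ monomials in $f=I'/I$ and its derivatives that is an ansatz for every $p$.
\end{proposition}

\begin{proof}
For (a), every reading of \eqref{eq:model} is a linear combination of the $D$ monomials $a^\beta$ with $0\le\beta_i\le p_i$. Hence any $D+1$ samples are linearly dependent. The constant monomial does not occur in $I',\dots,I^{(D)}$, so these $D$ derivatives are dependent.

For (b), put $w_i=\dot m_i/m_i$. Then
\begin{equation}\label{eq:logistic}
\dot w_i=-w_i^2-\lambda_iw_i,\qquad f=\sum_{i=1}^np_iw_i .
\end{equation}
So $f^{(k)}$ is a polynomial in $w$ of degree at most $k+1$. The $2^R$ squarefree monomials in $f,\dots,f^{(R-1)}$ have degree at most $R^2$ in $w$, and so lie in a space of dimension
\[
\binom{R^2+n}{n}\le\bigl(3(1+R^2/n)\bigr)^n .
\]
For $R=\lceil n(\log_2n+3\log_2\log_2n)\rceil$, this dimension is $(O(n\log^2n))^n$, whereas $2^R\ge(n\log_2^3n)^n$. The monomials are therefore dependent for large $n$.
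\end{proof}

The least size of an ansatz thus lies in the following ranges.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{llll}
\hline
Variables & Exponents & Lower bound & Upper bound\\
\hline
samples of $I$ & all equal to $1$ & $2(3/2)^n$ & $2^n+1$\\
derivatives of $I$ & all equal to $1$ & $2^{n/(4\log_2n+12)}$ & $2^n$\\
$f$ and its derivatives & unknown & $2^n$ & $n^{(1+o(1))n}$\\
\hline
\end{tabular}
\end{center}
The first row determines the minimum exactly for $n=1$ and $n=2$, where it is $3$ and $5$.

The restriction to almost all time constants is necessary. If all rates equal $\lambda$ and all exponents are $1$, then $I$ is a polynomial of degree $n$ in $e^{-\lambda t}$, and the $n+1$ derivatives $I',\dots,I^{(n+1)}$ are dependent.

\subsection{Applications}

\subsubsection{Symbolic elimination of the gates}

The Gr\"obner basis computation in \cite{WE} eliminates the variables $w_i$ from \eqref{eq:logistic}, with the exponents and time constants kept symbolic. For any $n$, a nonzero result of this elimination specializes to a nonzero equation at almost every $(\lambda,p)$. By Lemma~\ref{lem:closed}(a), its support is an ansatz for every $p$. Theorem~\ref{th:unknown} then shows that it contains at least $2^n$ distinct monomials in $f,f',f'',\dots$. This holds for every elimination algorithm and for any number of derivatives.

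The same two results give a statement with numerical coefficients. For almost all positive real $(\lambda,p)$, every nonzero polynomial differential equation with constant coefficients satisfied by all outputs $f$ of \eqref{eq:logistic} has at least $2^n$ terms. The savings from higher order discussed in \cite{KP} therefore cannot bring the number of terms below $2^n$, even for a weighted sum of $n$ uncoupled logistic equations.

\subsubsection{Estimating the time constants from a null space}

The estimator of \cite{WE} evaluates a set of monomials along one recorded trace and looks for a linear dependence among them. Since only one initial condition is involved, it might seem that fewer monomials could suffice than our theorems require.

Suppose that the rates are linearly independent over $\mathbb Q$ and that all $a_i$ are nonzero. After clearing denominators, a dependence that holds on a time interval has the form
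\[
\Psi(a_1e^{-\lambda_1t},\dots,a_ne^{-\lambda_nt})=0,
\]
with $\Psi$ real analytic on $(-1,\infty)^n$. By analyticity it holds for all $t\ge0$. Distinct Taylor monomials of $\Psi$ decay at distinct rates, so if $\Psi$ were nonzero, its slowest term would dominate as $t\to\infty$. Hence $\Psi=0$, and the dependence holds for all initial conditions.

For almost all parameters and initial conditions, Theorems~\ref{th:samples} and~\ref{th:known} therefore bound the number of columns in any fixed matrix of monomials, in the features they cover, that has an exact null vector along the whole trace.

\section{Conclusions}

For almost all time constants, input-output equations of generalized HH currents under voltage clamp are long. Equations in samples need at least $2(3/2)^n$ terms. In any admissible features, an ansatz for all exponents needs at least $2^n$ terms, and an ansatz for fixed, bounded integer exponents needs $2^{\Omega(n/\log n)}$. The rapid growth that Walch and Eisenberg encountered thus comes from the product form of the current, and no choice of order or degree reduces it to polynomial size.

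These bounds count the terms of an expanded equation. They do not exclude compact representations by determinants or arithmetic circuits. Nor do they bear on whether the parameters are identifiable, or on methods that fit \eqref{eq:model} directly. The constants in Theorem~\ref{th:known} make it informative only for large $n$.

Some gaps remain. We have not removed the factor $\log n$ for differential equations with known exponents when both the order and the degree are unrestricted. For exponents equal to $1$, we also do not know whether the linear equations of Proposition~\ref{pr:upper}, with $2^n$ and $2^n+1$ terms, are the shortest for every $n$.

\end{document}
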